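# Sharp Limits on Higher-Order Harmonics in Single Reset-State Control, with a Cube-Root Law for Constant-Gain Phase Lead

Claude

*Autonomous unpublished manuscript*

## Abstract

Reset controllers produce first-harmonic responses that no stable linear filter has, at the cost of higher-order harmonics. Shaping filters, pre-filters and post-filters lower these harmonics, but how far they can be lowered has not been determined. This paper answers the question for the generalized single reset-state structure of Zhang and HosseinNia, when the base-linear dynamics have no poles in the open right half-plane. The post-filter is allowed an extra attenuation by a factor $K$.

The study makes three contributions. (1) It characterizes, up to an arbitrarily small margin, which continuous open-loop first harmonics and harmonic levels can be obtained together. (2) For a rational target with one unstable pole and Hankel norm $\sigma$, the first-harmonic error $\epsilon$ and the harmonic level $\eta$ obey the sharp law $(\epsilon+\eta)^2(\epsilon+K\eta)\ge\sigma^3$. The least peak third harmonic therefore tends to $\sigma/(3K^{1/3})$ as $\epsilon\to0$. A first-order reset element without a shaping filter needs unbounded harmonics in the same limit. (3) The same inequality limits two-reset closed loops whose base-linear system is stable and whose plant has a real right-half-plane zero. For stable plants with just one such zero, an internal-model controller approaches the limit.

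A case study treats an ideal constant-gain element with peak phase lead $\varphi$, for which $\sigma=\sin(\varphi/2)$.

## 1. Introduction

Precision motion systems need high loop gain together with adequate phase margin, and linear filters cannot set gain and phase independently. The Clegg Integrator (CI) [2], the First-Order Reset Element (FORE) [3] and the Constant-in-gain Lead-in-phase (CgLp) element [4] relax this restriction for the first harmonic. Their resets also generate higher-order harmonics, which Higher-Order Sinusoidal Input Describing Functions (HOSIDFs) quantify [5–7]. Zhang and HosseinNia [1] derived the HOSIDFs of a generalized structure with one reset state, a shaping filter, and linear filters before, after and parallel to the reset element. They suggested using this freedom to make the harmonics negligible while keeping the first-harmonic advantage.

One approach to harmonic reduction moves the reset instants with a shaping filter [1, 8–10]. Research in [8] showed that this can remove all harmonics at selected frequencies, but that the phase advantage vanishes at those frequencies too.

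A second approach places a filter before the reset element and its inverse after it [11–14]. This leaves the first harmonic unchanged and rescales the others. However, a lead filter in front of the reset element amplifies noise, so the usable filter ratio is limited [13].

These works tune particular filters. To the author's knowledge, none determines the best result over all filters. This study therefore asks: **for a prescribed first harmonic, how small can the higher-order harmonics of the generalized structure be?** The contributions are as follows.

- First, for reset elements without poles in the open right half-plane, the achievable open-loop specifications are characterized by a condition on a single stable linear filter (Theorem 1). The condition is necessary for a reset element of any order with one reset state. Up to an arbitrarily small margin, it is sufficient with any given FORE.
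- Then, the condition is solved in closed form for rational targets with one unstable pole (Theorem 2). In the limit of exact matching, each decibel of reduction in the peak third harmonic costs three decibels of post-filter attenuation. A first-order reset element cannot approach such a target with bounded harmonics and bounded attenuation unless it has a shaping filter (Theorem 3).
- Finally, the law is transferred to the sensitivity functions of two-reset closed loops with a stable base-linear system (Theorem 4 and Corollary 2).

The classical tools used are Nehari's theorem [15], the Poisson integral as applied by Freudenberg and Looze [16], and model matching [17].

Section 2 defines the system and the specification. Sections 3, 4 and 5 present the main results. Section 6 contains the case study, and Section 7 concludes. The proofs are in the appendices.

## 2. Preliminaries

Let $\mathcal{RH}_\infty$ denote the stable, proper, real-rational transfer functions. A *unit* is an element of $\mathcal{RH}_\infty$ whose inverse is also in $\mathcal{RH}_\infty$. Write $x^+=\max(x,0)$ and $\log^+x=\log\max(x,1)$.

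### 2.1. The Generalized Reset Control System

The open-loop system of [1], with input $e$ and output $y$, is

$$z=\mathcal C_1e,\qquad z_s=\mathcal C_sz,\qquad u=\mathcal C_3(m+\mathcal C_2z),\qquad y=\mathcal Pu. \tag{1}$$

Here $m=C_Rx_r+D_Rz$ is the output of the reset element

$$\dot x_r=A_Rx_r+B_Rz\ \ (z_s\neq0),\qquad x_r(t^+)=A_\rho x_r(t)\ \ (z_s=0),$$

with $A_\rho=\operatorname{diag}(\gamma,I)$. Setting $\mathcal P=1$ gives the controller alone. A *first-order element* is $\dot x_r=-ax_r+z$, $m=x_r$, with $|\gamma|<1$. It is a FORE if $a>0$ and a CI if $a=0$.

**Assumption 1.** The systems $\mathcal C_1,\mathcal C_2,\mathcal C_3,\mathcal C_s,\mathcal P$ belong to $\mathcal{RH}_\infty$, and $\mathcal C_s(j\omega)\ne0$ for $\omega>0$. Every eigenvalue of $A_R$ is zero or has negative real part. The matrix $A_\rho e^{A_Rt}$ has spectral radius below one for all $t>0$.

A *design* is a choice of reset element and filters that satisfies Assumption 1. Its steady-state response to a sinusoid changes sign after half a period and has two resets per period [1, 6]. The HOSIDF $\mathcal L_n(\omega)$ is the complex gain from the input to the $n$th harmonic of $y$. It vanishes for even $n$.

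Let $b$ be the first unit vector and $\mathcal C_l=C_R(sI-A_R)^{-1}B_R+D_R$. Define

$$\mathcal L_l=\mathcal P\mathcal C_3(\mathcal C_l+\mathcal C_2)\mathcal C_1,\qquad F=\mathcal P\mathcal C_3C_R(sI-A_R)^{-1}b,\qquad \Delta(\omega)=\mathcal L_1(\omega)-\mathcal L_l(j\omega).$$

Thus $\mathcal L_l$ is the base-linear system, $F$ carries a jump of the reset state to the output, and $\Delta$ is the contribution of the resets to the first harmonic.

### 2.2. The Design Specification

Let $\ell$ be one plus the relative degree of $\mathcal P$. A jump that passes through the plant produces harmonics of order $n^{-\ell}$. Put $\phi(\omega)=\omega^\ell|F(j\omega)|$.

Fix a target $\mathcal N(\omega)$, bounds $\epsilon(\omega)$ and $\eta(\omega)$, and a number $K\ge1$. A design *meets* the specification $(\mathcal N;\epsilon,\eta,K)$ if, for all $\omega>0$,

$$|\mathcal L_1(\omega)-\mathcal N(\omega)|\le\epsilon(\omega), \tag{S1}$$

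$$n^\ell|\mathcal L_n(\omega)|\le\eta(\omega)\quad\text{for all odd }n\ge3, \tag{S2}$$

$$\phi(\omega)\le K\phi(\omega')\quad\text{for all }\omega'\ge\omega. \tag{S3}$$

The specification is *approachable* if $(\mathcal N;\lambda\epsilon,\lambda\eta,K)$ can be met for every $\lambda>1$.

Condition (S3) limits the attenuation that $F$ adds to the slope $\omega^{-\ell}$. For $\mathcal P=1$ and a first-order element, it holds whenever $\max|\mathcal C_3|/\min|\mathcal C_3|\le K$. Thus $K$ plays the role of the lead–lag ratio in [12, 13], which noise limits in practice.

**Assumption 2.** The plant has no zeros on the imaginary axis. The functions $\mathcal N,\epsilon,\eta$ are continuous on $[0,\infty]$, with $\epsilon,\eta>0$ and with $\mathcal N(0),\mathcal N(\infty)$ real. If $\ell>1$, then $|\mathcal N(\infty)|\le\epsilon(\infty)$.

Write $\mathcal P=\mathcal P_i\mathcal P_o$, where $\mathcal P_i$ is stable and all-pass and $(s+1)^{\ell-1}\mathcal P_o$ is a unit.

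### 2.3. Harmonic Chains

A *harmonic chain* is a sequence $0<\omega_1<\dots<\omega_k$, with $k\ge1$, in which every ratio $\omega_{i+1}/\omega_i$ is an odd integer. A function $h\ge0$ is *$K$-admissible* if

$$h(\omega_1)h(\omega_2)\cdots h(\omega_k)\le K\quad\text{for every harmonic chain.}$$

**Lemma 1.** Every design satisfies

$$n^\ell|\mathcal L_n(\omega)|\,\phi(\omega)=|\Delta(\omega)|\,\phi(n\omega)\qquad\text{for odd }n\ge3. \tag{2}$$

If (S2) and (S3) hold with $\eta>0$, then $|\Delta|/\eta$ is $K$-admissible. For a first-order element, put $V=\mathcal C_s(j\omega)(j\omega+a)$. Then

$$\Delta=\mathcal P\,\mathcal C_1\mathcal C_3\,\Theta\cdot\frac12\Big(1-\frac V{\bar V}\Big),\qquad \Theta=-\frac{2\omega\,\Omega}{\pi(j\omega+a)^2},\qquad \frac1{\Omega}=\frac{1+\gamma}{2(1-\gamma)}+\frac12\tanh\frac{\pi a}{2\omega}. \tag{3}$$

*Proof.* See Appendix A. ∎

Equations (2) and (3) are rearrangements of the known HOSIDF formulas [1, 8, 9, 13].

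## 3. Main Result 1: Achievable HOSIDFs of Open-Loop Reset Control Systems

For a linear filter $H$, define

$$g_H(\omega)=\frac{\big(|\mathcal N(\omega)-H(j\omega)|-\epsilon(\omega)\big)^+}{\eta(\omega)}.$$

This is the error that $H$ leaves for the resets to correct, relative to the permitted harmonic level.

**Theorem 1.** Let Assumption 2 hold.

1. If a design meets $(\mathcal N;\epsilon,\eta,K)$, then $H=\mathcal L_l$ belongs to $\mathcal P_i\mathcal{RH}_\infty$ and $g_H$ is $K$-admissible.
2. Conversely, suppose that $g_H$ is $K$-admissible for some $H\in\mathcal P_i\mathcal{RH}_\infty$. Then, for every FORE and every $\lambda>1$, there are units $\mathcal C_1,\mathcal C_3,\mathcal C_s$ and a filter $\mathcal C_2\in\mathcal{RH}_\infty$ that meet $(\mathcal N;\lambda\epsilon,\lambda\eta,K)$.

*Proof.* See Appendix B. ∎

Consequently, no reset element allowed by Assumption 1 improves on a single fixed FORE in this sense, once the four filters are free.

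For $K=1$, admissibility means $|\mathcal N-H|\le\epsilon+\eta$. Define

$$\sigma(\mathcal N)=\inf_{H\in\mathcal{RH}_\infty}\ \sup_{\omega}|\mathcal N(\omega)-H(j\omega)|.$$

By Nehari's theorem [15, 17], this is the Hankel norm of $\mathcal N$, extended to negative frequencies by conjugation. Theorem 1 gives the following at once.

**Corollary 1.** Let $\mathcal P=1$, let $\epsilon,\eta$ be constants, and let Assumption 2 hold. Then $(\mathcal N;\epsilon,\eta,1)$ is approachable if and only if $\epsilon+\eta\ge\sigma(\mathcal N)$.

## 4. Main Result 2: The Cube-Root Law and the Role of the Shaping Filter

In this section, $\mathcal P=1$ and $\epsilon,\eta$ are positive constants.

### 4.1. Targets with One Unstable Pole

**Assumption 3.** The target $\mathcal N$ is real-rational and proper. Its only pole in $\operatorname{Re}s\ge0$ is a simple pole $p>0$.

Put $B(s)=(p-s)/(p+s)$. The Hankel norm of such a target is $\sigma=|(B\mathcal N)(p)|$.

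**Theorem 2.** Let Assumption 3 hold.

1. The specification $(\mathcal N;\epsilon,\eta,K)$ is approachable if and only if

$$(\epsilon+\eta)^2(\epsilon+K\eta)\ge\sigma^3. \tag{4}$$

2. Every design that satisfies (S1) and (S3) has $3\sup_\omega|\mathcal L_3(\omega)|\ge\sigma K^{-1/3}-K\epsilon$.
3. With the infimum taken over those designs,

$$\lim_{\epsilon\to0}\ \inf\ \sup_\omega|\mathcal L_3(\omega)|=\frac{\sigma}{3K^{1/3}}. \tag{5}$$

*Proof.* See Appendix C. ∎

The exponent arises as follows. A harmonic chain can use the attenuation $K$ only once. The best place to use it is the band $(p/\sqrt3,\,p\sqrt3)$, which a chain meets at most once. Seen from $p$, this band carries exactly one third of the Poisson measure.

**Remark 1.** The proof of Theorem 1 allows $1\le|\mathcal C_3|\le K$ when the FORE pole is free. Hence (4) and (5) are also sharp among FORE designs whose post-filter has gain range at most $K$.

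### 4.2. Systems without a Shaping Filter

**Theorem 3.** Consider designs with a first-order element and $\mathcal C_s=1$. The parameters $a,\gamma$ and the filters $\mathcal C_1,\mathcal C_2,\mathcal C_3$ are free.

1. Let $\mathcal N$ be real-rational and proper, with no imaginary poles and at least one unstable pole. For all $\eta$ and $K$, there is an $\epsilon>0$ such that none of these designs meets $(\mathcal N;\epsilon,\eta,K)$.
2. Under Assumption 3, a CI design that meets $(\mathcal N;\epsilon,\eta,K)$ satisfies

$$\epsilon^3(\epsilon+2\eta)^2(\epsilon+2K\eta)\ge\sigma^6. \tag{6}$$

*Proof.* See Appendix D. ∎

The shaping filter therefore cannot be replaced by the other three filters. With it, the harmonic level $\sigma(\mathcal N)$ suffices for every accuracy. Without it, no finite level does.

## 5. Main Result 3: Harmonic Limits for Closed-Loop Reset Control Systems

Close the loop by $e=r-y$, where $\mathcal P$ is real-rational and strictly proper. The controller may be any finite-dimensional linear system in which one state is reset. This includes the structure (1).

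**Assumption 4.** The base-linear closed loop is internally stable. For every $\omega>0$, the response to $r=\sin\omega t$ is a periodic solution that changes sign after half a period and jumps at most once per half period.

Let $\mathcal S_n(\omega)$ be the exact harmonic gains from $r$ to $e$, and let $\mathcal S_l$ be the base-linear sensitivity. In (S3), $F$ now denotes the closed-loop transfer function from a jump to $e$. The approximation in [1] that only the first harmonic triggers the resets is not needed.

**Theorem 4.** Let $\mathcal P$ have a real zero $p>0$, and let the weight $\mathcal W$ be a unit. For constants $\epsilon,\eta>0$, consider the requirements (S3) and

$$|\mathcal W(j\omega)\mathcal S_1(\omega)|\le\epsilon,\qquad n^\ell|\mathcal W(j\omega)\mathcal S_n(\omega)|\le\eta\qquad(\omega>0,\ \text{odd }n\ge3). \tag{7}$$

1. Under Assumption 4, these requirements imply

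$$(\epsilon+\eta)^2(\epsilon+K\eta)\ge|\mathcal W(p)|^3. \tag{8}$$

2. Suppose that $\mathcal P$ is stable, that $p$ is simple and is its only zero in $\operatorname{Re}s\ge0$, and that $|\mathcal W(\infty)|\le\epsilon$. If (8) holds, then for every $\lambda>1$ the requirements with $\lambda\epsilon,\lambda\eta,K$ are met by a loop that satisfies Assumption 4. Its controller is a FORE design (1), driven by the internal-model signal $e+\mathcal Pu$ in place of $e$.

*Proof.* See Appendix E. ∎

For $\eta=0$, inequality (8) becomes the linear limit $\epsilon\ge|\mathcal W(p)|$ [17]. The next statement needs no plant zero, so it also covers minimum-phase stages such as the one in [1].

**Corollary 2.** Let Assumption 4 and (S3) hold, and let $\mathcal S_1$ be measurable. Suppose that $n^\ell|\mathcal S_n|\le\beta|\mathcal S_1|$ on $(0,\omega_b]$ for all odd $n\ge3$, where $\beta>0$. Then

$$\frac1{\omega_b}\int_0^{\omega_b}\log\frac{|\mathcal S_l(j\omega)|}{|\mathcal S_1(\omega)|}\,d\omega\le\frac13\log(1+\beta)+\frac23\log(1+K\beta). \tag{9}$$

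*Proof.* See Appendix E. ∎

Thus, for fixed $K$, the average advantage over the base-linear loop disappears as the relative harmonic level $\beta$ tends to zero.

## 6. Case Study: An Ideal Constant-Gain Phase-Lead Element

### 6.1. Optimal Harmonic Levels

For $0<p<p'$, consider the target

$$\mathcal N(s)=\frac{(p+s)(p'-s)}{(p-s)(p'+s)}.$$

It is an idealized, band-limited CgLp. Its gain is one at every frequency, and its phase is positive with a peak $\varphi$ at $\sqrt{pp'}$. Direct calculation gives

$$\sigma=\frac{p'-p}{p'+p}=\sin\frac\varphi2,\qquad \mathcal N=(1+\sigma)\frac{s+p}{s+p'}+\frac{\sigma}{B}. \tag{10}$$

By Theorem 2, the least peak third harmonic tends to $\sin(\varphi/2)/(3K^{1/3})$ as $\epsilon\to0$.

The case study of [1] uses a lead of $15^\circ$ at 120 Hz. These values give $\sigma=0.1305$, with $p$ and $p'$ at 105.2 Hz and 136.8 Hz. Table 1 evaluates (5).

**Table 1.** Least peak third harmonic for $\varphi=15^\circ$, in the limit $\epsilon\to0$.

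| $K$ | Third harmonic | In dB |
|---|---|---|
| 1 | 0.0435 | −27.2 |
| 10 | 0.0202 | −33.9 |
| 100 | 0.0094 | −40.6 |
| 1000 | 0.0044 | −47.2 |

For $K=1$ and $\epsilon=0.01$, a shaped FORE approaches $\eta=0.121$. By (6), a CI without a shaping filter needs $\eta\ge0.84$. For $\epsilon=0.001$, the two values are $0.130$ and at least $8.5$.

For $K=1$, filters of fixed low order approach the optimum. Scale time so that $p=1$, and for $0<\tau<1/2$ put

$$\psi(s)=\frac{c\,s(1+\tau^2s)}{(s+\tau)(1+\tau s)},\qquad c=\frac{(1+\tau)^2}{1+\tau^2}.$$

Take a FORE with $0<a<1$ and $\gamma=-1+a^2$, together with

$$\mathcal C_s=\frac{s+1}{s+a},\qquad \mathcal C_1=-\frac{\pi^2a\sigma}{8}\,\frac{(s+1)\psi}{s},\qquad \mathcal C_2=\frac{\mathcal N-\sigma\psi/B}{\mathcal C_1}-\frac1{s+a},\qquad \mathcal C_3=1. \tag{11}$$

Appendix F shows that letting $a\to0$ and then $\tau\to0$ gives $\epsilon\to0$ and $\eta\to\sigma$.

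### 6.2. Discussions

The shaping filter in [1] lowers the third harmonic at 100 Hz by a factor of about 650. This is consistent with the results above, because it concerns one frequency. For the target (10), lowering the *peak* third harmonic by the same factor from its optimum at $K=1$ requires $K\approx650^3\approx2.7\times10^8$, in the limit of exact matching.

The results have three restrictions.

- They concern one reset state, single-sine steady states, and base-linear dynamics without poles in the open right half-plane.
- The constructions establish sharpness, but they do not bound the order or gain of $\mathcal C_1,\mathcal C_2,\mathcal C_s$, or the sensitivity to noise and model error. For example, the design (11) settles slowly when $a$ is small.
- Inequality (8) applies to the plain feedback structure of [1]. Its sharpness is proved only with an added internal model of the plant.

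## 7. Conclusion

This study determines the harmonic cost of a prescribed first harmonic in the generalized single reset-state structure, for base-linear dynamics without unstable poles. A condition on harmonic chains characterizes the achievable open-loop specifications up to an arbitrarily small margin. Without extra post-filter attenuation, the cost of exact matching is the Hankel norm of the target. For rational targets with one unstable pole, it decreases with the cube root of the attenuation, and a first-order element needs a shaping filter to keep it finite.

The same law restricts two-reset loops around plants with a real right-half-plane zero. Future research could decide whether that limit can be approached without an internal model.

## Appendix A. The Proof of Lemma 1

Take the input $\cos\omega t$. The reset state jumps by $(-1)^kq$ at the instants $t_0+k\pi/\omega$, for some real $q$. As in [18], the jumps act on the base-linear system as the impulse train

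$$\sum_k(-1)^kq\,\delta(t-t_0-k\pi/\omega)=\frac{2\omega q}\pi\sum_{n\ge1\text{ odd}}\cos n\omega(t-t_0).$$

Comparing Fourier coefficients gives

$$\Delta=\frac{2\omega q}\pi e^{-j\omega t_0}F(j\omega),\qquad |\mathcal L_n|=\frac{2\omega|q|}\pi|F(jn\omega)|\quad(n\ge3\text{ odd}). \tag{12}$$

This proves (2).

Suppose that (S2) and (S3) hold. If $\phi(\omega')=0$ for some $\omega'>0$, then (S3) forces $F\equiv0$, and so $\Delta\equiv0$. Otherwise, (2) gives $|\Delta(\omega)|/\eta(\omega)\le\phi(\omega)/\phi(n\omega)$ for every odd $n\ge3$. Multiplying these bounds along a chain, with $n=3$ at its last point, yields

$$\prod_{i=1}^k\frac{|\Delta(\omega_i)|}{\eta(\omega_i)}\le\frac{\phi(\omega_1)}{\phi(3\omega_k)}\le K.$$

For a first-order element, let $x_l=\operatorname{Re}(Xe^{j\omega t})$ be the base-linear state, where $X=\mathcal C_1(j\omega)/(j\omega+a)$. Between resets, $\xi=x_r-x_l$ satisfies $\dot\xi=-a\xi$. The half-period symmetry and the reset law give

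$$\xi(t_0^-)=-e^{-\pi a/\omega}\big(\xi(t_0^-)+q\big),\qquad q=-(1-\gamma)\big(x_l(t_0)+\xi(t_0^-)\big).$$

Eliminating $\xi(t_0^-)$ gives $q=-\Omega\,x_l(t_0)$.

The reset condition is $\operatorname{Re}(VXe^{j\omega t_0})=0$, so $\bar Xe^{-2j\omega t_0}=-XV/\bar V$. Hence $x_l(t_0)e^{-j\omega t_0}=\frac12X(1-V/\bar V)$. Substituting this and $F=\mathcal P\mathcal C_3/(s+a)$ into (12) proves (3). ∎

## Appendix B. The Proof of Theorem 1

**Part 1.** By Lemma 1, $|\Delta|/\eta$ is $K$-admissible. In particular, $|\Delta|\le K\eta$. With (S1), this bounds $\mathcal L_l$ on the imaginary axis, so $\mathcal L_l$ has no pole at zero. By Assumption 1, $\mathcal L_l/\mathcal P_i$ has no other pole in $\operatorname{Re}s\ge0$. Finally, (S1) gives $g_{\mathcal L_l}\le|\Delta|/\eta$.

**Part 2.** The construction rests on the following lemma, which assigns $\mathcal L_l$ and $\Delta$ independently.

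**Lemma 2.** Fix a FORE, a unit $\mathcal C_3$, a filter $Q\in\mathcal{RH}_\infty$ and $\delta>0$. Let $D$ be a continuous complex function with compact support in $(0,\infty)$. Then there are units $\mathcal C_1,\mathcal C_s$ and a filter $\mathcal C_2\in\mathcal{RH}_\infty$ such that

$$\mathcal L_l=\mathcal PQ,\qquad|\Delta(\omega)-D(\omega)|\le\delta\min(\omega,1)^\ell\quad(\omega>0).$$

*Proof.* The function $\Theta$ in (3) is continuous, bounded and nonzero on $(0,\infty)$. Put $J=(s/(s+1))^{2\ell-1}$ and $D_0=D/(\mathcal P\Theta J)$. Extend $D_0$ to negative frequencies by conjugation, and let $\delta'>0$.

By Fejér's theorem, some nonzero Laurent polynomial in $\zeta=(1-s)/(1+s)$ with real coefficients is uniformly closer than $\delta'$ to $D_0$. Replacing $\zeta$ by $t\zeta$, for a suitable $t$ near one, removes any zeros on $|\zeta|=1$ and keeps this bound.

Multiply the result by $((T-s)/(T+s))^k$. Choose $k\in\mathbb Z$ so that the product $R$ has exactly $\ell$ more poles than zeros in $\operatorname{Re}s>0$. This factor is all-pass and tends to one on the support of $D_0$ as $T\to\infty$. Hence $|R-D_0|\le2\delta'$ for large $T$. Also, $R$ has no poles or zeros on the imaginary axis or at infinity.

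Let $n_+$ and $d_+$ be the monic polynomials whose roots are the right-half-plane zeros and poles of $R$. Define

$$\Phi(s)=\frac{(-s^2)^\ell\,n_+(s)n_+(-s)}{d_+(s)d_+(-s)}.$$

Then $\Phi$ is even, $\Phi(j\omega)>0$ for $\omega\ne0$, and $\Phi(\infty)=1$. As in classical network synthesis, partial fractions give $Y\in\mathcal{RH}_\infty$ with $Y(s)+Y(-s)=2\Phi(s)$.

Since $\operatorname{Re}Y=\Phi$ on the imaginary axis, the minimum principle gives $\operatorname{Re}Y>0$ in $\operatorname{Re}s>0$. So the only zero of $Y$ in the closed right half-plane, including infinity, is $s=0$. This zero is simple, since a multiple zero would produce negative real parts nearby.

It follows that $U=RJY/\Phi$ is a unit. Indeed, $\Phi$ cancels the right-half-plane poles and zeros of $R$, and the order of $U$ at zero is $(2\ell-1)+1-2\ell=0$. Set

$$\mathcal C_1=\frac U{\mathcal C_3},\qquad\mathcal C_2=\frac QU-\frac1{s+a},\qquad\mathcal C_s=\frac{s}{(s+a)Y}.$$

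Then $\mathcal C_1$ and $\mathcal C_s$ are units and $\mathcal L_l=\mathcal PQ$. Moreover, $V=j\omega/Y$, so $\frac12(1-V/\bar V)=\Phi/Y$. By (3), $\Delta=\mathcal P\Theta JR$. Therefore

$$|\Delta-D|\le2\delta'\sup|\mathcal P\Theta|\cdot\min(\omega,1)^\ell,$$

and it suffices to take $\delta'$ small. ∎

Now let $g_H$ be $K$-admissible, put $E_0=\mathcal N-H$, and fix $\delta>0$.

**Step 1: Choose the base-linear system.** Let $e_\infty=0$ if $\ell=1$, and $e_\infty=\mathcal N(\infty)$ otherwise. Define

$$H_\tau=H+\mathcal P_i\left[\frac{E_0(0)}{\mathcal P_i(0)}\,\frac\tau{s+\tau}+\frac{E_0(\infty)-e_\infty}{\mathcal P_i(\infty)}\,\frac{\tau s}{\tau s+1}\right].$$

The error $\mathcal N-H_\tau$ equals $0$ at $\omega=0$ and $e_\infty$ at $\omega=\infty$. As $\tau\to0$, it tends to $E_0$ uniformly on compact subsets of $(0,\infty)$.

On small enough fixed neighborhoods of $0$ and $\infty$, and for small $\tau$, the error is within any prescribed tolerance of, respectively,

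$$E_0(0)\frac s{s+\tau}\qquad\text{and}\qquad\frac{E_0(\infty)+e_\infty\tau s}{1+\tau s}.$$

The constants are real, so these have modulus at most $|E_0(0)|$ and $\max(|E_0(\infty)|,\epsilon(\infty))$. Thus, for small $\tau$,

$$|\mathcal N-H_\tau|\le\max(|E_0|,\epsilon)+\delta/2.$$

Put $Q=H_\tau/\big(\mathcal P\,(1+\tau's)^{\ell-1}\big)\in\mathcal{RH}_\infty$ and $E=\mathcal N-\mathcal PQ$. If $\ell>1$, then $H_\tau(\infty)=0$. Hence, in all cases, $\mathcal PQ\to H_\tau$ uniformly as $\tau'\to0$. For small $\tau'$, we have $|E|\le\max(|E_0|,\epsilon)+\delta$ everywhere, and $|E|\le\epsilon$ at $0$ and $\infty$.

Define $D=E\cdot\big(1-(\epsilon+\delta)/|E|\big)^+$, with $D=0$ where $E=0$. This function is continuous and vanishes outside an interval $[\omega_-,\omega_+]\subset(0,\infty)$. It satisfies

$$|E-D|\le\epsilon+\delta,\qquad|D|/\eta\le g_H. \tag{13}$$

**Step 2: Choose the post-filter.** Let $w(\omega)$ be the maximum of $1$ and of all products $\prod_i|D(\omega_i)|/\eta(\omega_i)$ over chains that start at $\omega$.

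Only chains inside $[\omega_-,\omega_+]$ give nonzero products, and these use finitely many sequences of ratios. So $w$ is continuous on $[0,\infty]$. By (13), $1\le w\le K$. Prepending $\omega$ to a chain shows that

$$|D(\omega)|\,w(n\omega)\le\eta(\omega)\,w(\omega)\quad\text{for odd }n\ge3.$$

The Bernstein polynomials of $w^2$, in the variable $\omega^2/(1+\omega^2)$, converge uniformly and take values in $[1,K^2]$. Spectral factorization therefore gives a unit $M$ with

$$1\le|M|\le K,\qquad w/(1+\delta)\le|M|\le(1+\delta)w.$$

Choose $a_0\in(0,1]$ with $(1+a_0^2/\omega_-^2)^{\ell/2}\le1+\delta$, and take the unit

$$\mathcal C_3=\frac{M\,(s+a)}{\mathcal P_o\,(s+a_0)^\ell}.$$

Then $\phi=|M|\,\omega^\ell/|j\omega+a_0|^\ell$. This satisfies (S3), and

$$\frac{\phi(n\omega)}{\phi(\omega)}\le\frac{|M(jn\omega)|}{|M(j\omega)|}\Big(1+\frac{a_0^2}{\omega^2}\Big)^{\ell/2}. \tag{14}$$

For $\mathcal P=1$ and $a=a_0$, we obtain $\mathcal C_3=M$, as used in Remark 1.

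**Step 3: Choose the remaining filters.** Apply Lemma 2 to $Q$, $D$ and $\mathcal C_3$. By (13),

$$|\mathcal L_1-\mathcal N|=|\Delta-E|\le\epsilon+2\delta.$$

By (2) and (14),

$$n^\ell|\mathcal L_n|\le\big(|D|+\delta\min(\omega,1)^\ell\big)\frac{\phi(n\omega)}{\phi(\omega)}\le(1+\delta)^3\eta+2^{\ell/2}K\delta.$$

The functions $\epsilon$ and $\eta$ have positive minima, so a small $\delta$ completes the proof. ∎

## Appendix C. The Proof of Theorem 2

On $(0,\infty)$, define the probability measure $d\mu=\frac2\pi\frac{p\,d\omega}{p^2+\omega^2}$. For $E\in\mathcal{RH}_\infty$, the Poisson inequality [19] states

$$\log|E(p)|\le\int\log|E(j\omega)|\,d\mu, \tag{15}$$

with equality for units. The band $I=(p/\sqrt3,\,p\sqrt3)$ has measure $\mu(I)=\frac2\pi\big(\frac\pi3-\frac\pi6\big)=\frac13$.

**Lemma 3.**

(a) Let $v$ be bounded and measurable, with $\sum_{i=0}^kv(3^i\omega)\le\log K$ for all $\omega>0$ and $k\ge0$. Then $\int v\,d\mu\le\frac13\log K$.

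(b) If $h$ is measurable and $K$-admissible, then

$$\int\log(\epsilon+\eta h)\,d\mu\le\tfrac13\log\big[(\epsilon+\eta)^2(\epsilon+K\eta)\big].$$

(c) Let $c$ be real, with $|c|^3<(\epsilon+\eta)^2(\epsilon+K\eta)$. Then some $E\in\mathcal{RH}_\infty$ has $E(p)=c$ and makes $(|E|-\epsilon)^+/\eta$ a $K$-admissible function.

*Proof.* (a) With respect to $d\omega/\omega$, the density of $\mu$ is $\frac1\pi\operatorname{sech}\log(\omega/p)$. For $\omega\in I$ and $i\in\mathbb Z$, let $m_i$ be this density at $3^i\omega$.

The sequence $m_i$ is summable and unimodal, with its maximum at $i=0$. For $0<t<m_0$, the set $\{i:m_i>t\}$ is therefore a finite run of consecutive integers. Hence

$$\sum_im_i\,v(3^i\omega)=\int_0^{m_0}\sum_{i:\,m_i>t}v(3^i\omega)\,dt\le m_0\log K.$$

The sets $3^iI$ tile $(0,\infty)$ up to a null set. Integrating over $I$ with respect to $d\omega/\omega$ proves (a).

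(b) Put $v=\log^+h$, so that $0\le v\le\log K$. Among the points $\omega,3\omega,\dots,3^k\omega$, those with $h>1$, if any, form a harmonic chain. So $v$ satisfies the hypothesis of (a).

The case $K=1$ is immediate. For $K>1$, convexity of $t\mapsto\log(\epsilon+\eta e^t)$ gives

$$\log(\epsilon+\eta h)\le\log(\epsilon+\eta)+\frac v{\log K}\log\frac{\epsilon+K\eta}{\epsilon+\eta}. \tag{16}$$

Integrate and apply (a).

(c) Since $\mu(I)=1/3$, there is a continuous function $\varrho$ with $\int\log\varrho\,d\mu>\log|c|$ that equals $\epsilon+\eta$ outside $I$ and lies between $\epsilon+\eta$ and $\epsilon+K\eta$ on $I$.

Bernstein approximation and spectral factorization, as in Appendix B, give a unit $E_1$ with $|E_1|\le\varrho$ and $\int\log|E_1|\,d\mu>\log|c|$. By equality in (15), $|E_1(p)|>|c|$. Take $E=cE_1/E_1(p)$.

Then $(|E|-\epsilon)^+/\eta$ is at most $1$ outside $I$ and at most $K$ on $I$. A harmonic chain meets $I$ at most once, which proves (c). ∎

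**Part 1.** Suppose that a design meets the specification, and put $E=B(\mathcal N-\mathcal L_l)$. By Theorem 1, $E\in\mathcal{RH}_\infty$ and $|E|\le\epsilon+\eta g_{\mathcal L_l}$, where $g_{\mathcal L_l}$ is $K$-admissible. Since $B(p)=0$, we have $|E(p)|=\sigma$.

Now (15) and Lemma 3(b) give (4). For an approachable specification, apply this to $\lambda\epsilon,\lambda\eta$ and let $\lambda\to1$.

Conversely, if (4) holds, it holds strictly for $\lambda\epsilon,\lambda\eta$. Apply Lemma 3(c) to these values with $c=(B\mathcal N)(p)$. Then $H=(B\mathcal N-E)/B$ belongs to $\mathcal{RH}_\infty$, and $|\mathcal N-H|=|E|$ on the imaginary axis. Theorem 1 yields a design that meets $(\mathcal N;\lambda^2\epsilon,\lambda^2\eta,K)$.

**Part 2.** Let $\eta_3=3\sup|\mathcal L_3|$, which we may assume finite. If $F\equiv0$, then $\epsilon\ge\sigma$ and the claim is trivial. Otherwise $\phi>0$, and (2) gives

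$$|\Delta(\omega)|\le\eta_3\,\phi(\omega)/\phi(3\omega)\le K\eta_3.$$

As in Appendix B, $\mathcal L_l\in\mathcal{RH}_\infty$. Put

$$v(\omega)=\max\{\log(\phi(\omega)/\phi(3\omega)),\,-\log K\}.$$

Suppose that the value $-\log K$ is selected $i$ times in a run $\omega,3\omega,\dots,3^k\omega$. The other terms form at most $i+1$ blocks. Each block telescopes to at most $\log K$ by (S3). The whole run therefore sums to at most $\log K$, and Lemma 3(a) applies.

Since $e^v\ge1/K$, the function $E=B(\mathcal N-\mathcal L_l)$ satisfies

$$|E|\le\epsilon+\eta_3e^v\le(K\epsilon+\eta_3)e^v.$$

By (15), $\sigma\le(K\epsilon+\eta_3)K^{1/3}$.

**Part 3.** Part 2 gives the lower bound in (5). For the upper bound, apply Part 1 with error $\epsilon/2$ and $\eta=\sigma K^{-1/3}$. ∎

## Appendix D. The Proof of Theorem 3

For $\mathcal C_s=1$ and $s=j\omega$ with $\omega>0$, formula (3) becomes

$$\Delta=j\,\Omega\,\Pi_aG,\qquad\Pi_a=\frac{s+a}{s-a},\qquad G=\frac{2s^2\mathcal C_1\mathcal C_3}{\pi(s+a)^3}. \tag{17}$$

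**Part 1.** Three standard facts are used.

- Bounded sequences in $H^\infty$ have subsequences that converge weak-* on the boundary to an element of $H^\infty$ [19].
- The zeros $s_k$ of a nonzero $H^\infty$ function satisfy $\sum\operatorname{Re}s_k/(1+|s_k|^2)<\infty$ [19].
- A meromorphic function in the half-plane with nontangential limit zero on a boundary set of positive measure vanishes identically. This is the Luzin–Privalov theorem [20].

By (3), we can write $\Omega(1)/\Omega(\omega)=\theta+(1-\theta)t_a(\omega)$ with $\theta\in[0,1]$, where

$$t_a(\omega)=\frac{\tanh(\pi a/2\omega)}{\tanh(\pi a/2)},\qquad t_0(\omega)=\frac1\omega.$$

Concavity of $\tanh$ gives $t_a(\omega)\le\max(1,1/\omega)$. Put $f=\Omega(1)\,G\,s/(s+1)$. Then (17) reads

$$\big(\theta+(1-\theta)t_a(\omega)\big)\Delta=j\,\Pi_a\,\frac{s+1}s\,f. \tag{18}$$

If the specification is met, then $|f|\le|\Delta|\le K\eta$ on the imaginary axis. So $f\in\mathcal{RH}_\infty$, with norm at most $K\eta$.

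Suppose that a sequence of designs meets the specification with $\epsilon\to0$. Their base-linear systems are bounded in $H^\infty$. Pass to a subsequence along which $\mathcal L_l$ and $f$ converge weak-*, $\theta$ converges in $[0,1]$, and $a$ converges in $[0,\infty]$. Call the limits $H,f,\theta,a$.

The multipliers in (18) converge uniformly on compact subsets of $(0,\infty)$. If $a=\infty$, the left multiplier tends to $1$ and $\Pi_a$ tends to $-1$; in that case we set $\theta=1$ and omit the term in $t_a$. The limit of (18), together with its complex conjugate, gives

$$\big(\pm\theta+(1-\theta)t_a(\omega)\big)(\mathcal N-H)=j\,\Pi_a\frac{s+1}sf\qquad\text{for almost every }\omega\text{ with }\pm\omega>0. \tag{19}$$

The odd function $t_a$ continues meromorphically to $\operatorname{Re}s>0$. Its continuation is $j/s$ for $a=0$, and a nonzero multiple of $\tan(\pi a/2s)$ for $0<a<\infty$.

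By the Luzin–Privalov theorem, both identities in (19) hold throughout the half-plane. Subtracting them gives $\theta(\mathcal N-H)\equiv0$. Since $\mathcal N$ has a pole there and $H$ does not, $\theta=0$. In particular, $a<\infty$.

If $a=0$, then (19) gives $\mathcal N-H=(s+1)f$. The right side has no pole in the half-plane, which is a contradiction.

If $a>0$, then (19) shows that $f$ vanishes at $s=a/(2k)$ for all large integers $k$. These zeros violate the summability condition above. Hence $f\equiv0$ and $\mathcal N=H$, again a contradiction.

**Part 2.** For $a=0$, the factor $\Omega$ is constant and $\Pi_a=1$. Thus $\Delta=jG_0$ with $G_0=\Omega G$. Since $\Delta$ is bounded, $G_0\in\mathcal{RH}_\infty$.

The function $E=B(\mathcal N-\mathcal L_l-jG_0)$ is bounded and analytic in the right half-plane, and $|E(p)|=\sigma$. For $\omega>0$,

$$|E(j\omega)|\le\epsilon,\qquad|E(-j\omega)|=|(\mathcal N-\mathcal L_l+jG_0)(j\omega)|\le\epsilon+2|\Delta(\omega)|.$$

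The Poisson inequality on the whole imaginary axis gives

$$\log\sigma\le\tfrac12\log\epsilon+\tfrac12\int\log(\epsilon+2|\Delta|)\,d\mu.$$

Apply Lemma 3(b), with $h=|\Delta|/\eta$ and with $2\eta$ in place of $\eta$, to obtain (6). ∎

## Appendix E. The Proofs of Theorem 4 and Corollary 2

The derivation of (12) uses only the half-period symmetry and the single jump per half period. Under Assumption 4, identity (2) and the admissibility statement of Lemma 1 therefore hold for $\mathcal S_n$, with $\Delta=\mathcal S_1-\mathcal S_l$.

**Theorem 4, Part 1.** By (7), $|\mathcal W\Delta|/\eta$ is $K$-admissible. So is the smaller, continuous function $(|\mathcal W\mathcal S_l|-\epsilon)^+/\eta$.

Internal stability gives $\mathcal S_l\in\mathcal{RH}_\infty$ and $\mathcal S_l(p)=1$ [17]. Applying (15) to $\mathcal W\mathcal S_l$ and using Lemma 3(b) proves (8).

**Theorem 4, Part 2.** In the internal-model loop [21], the signal $e+\mathcal Pu$ equals $r$, apart from a decaying linear transient. The steady state is therefore that of the open-loop system (1) with input $r$. Assumption 4 holds, the closed-loop $F$ is the negative of the open-loop one, and

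$$\mathcal S_1=1-\mathcal L_1,\qquad\mathcal S_n=-\mathcal L_n\quad(n\ge3).$$

Apply Lemma 3(c) to $\lambda\epsilon,\lambda\eta$ with $c=\mathcal W(p)$, and put $H=1-E/\mathcal W$. Then $H(p)=0$, so $H\in\mathcal P_i\mathcal{RH}_\infty$.

Take $\mathcal N=1$ with the bounds $\lambda\epsilon/|\mathcal W|$ and $\lambda\eta/|\mathcal W|$. Assumption 2 holds because $|\mathcal W(\infty)|\le\epsilon$, and $g_H$ is $K$-admissible. Theorem 1 gives a design that meets the requirements with margin $\lambda^2$. Since $\lambda>1$ is arbitrary, the claim follows. ∎

**Corollary 2.** Suppose that $\mathcal S_1(\omega)=0$ at some $\omega\le\omega_b$. Then all harmonics vanish there, so $\Delta(\omega)=0$ and $\mathcal S_l(j\omega)=0$. This happens at only finitely many frequencies.

At the other points of $(0,\omega_b]$, put $h=|\Delta|/(\beta|\mathcal S_1|)$, and set $h=0$ elsewhere. The argument of Appendix A shows that $h$ is $K$-admissible. With $v=\log^+h$,

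$$\int_0^{\omega_b}v\,d\omega=\int_{\omega_b/3}^{\omega_b}\sum_{i\ge0}3^{-i}v(3^{-i}\omega)\,d\omega\le\frac23\,\omega_b\log K.$$

Also, $|\mathcal S_l/\mathcal S_1|\le1+\beta h$ almost everywhere on $(0,\omega_b]$. For $K=1$, this gives (9) directly. For $K>1$, apply (16) with $\epsilon=1$ and $\eta=\beta$, and integrate. ∎

## Appendix F. Verification of the Design (11)

We have $\psi(1)=1$, so $\mathcal N-\sigma\psi/B\in\mathcal{RH}_\infty$ by (10). The filter $\mathcal C_1$ is a unit. Hence (11) is a design, with $\mathcal L_l=\mathcal N-\sigma\psi/B$. Condition (S3) holds with $K=1$, because $\phi=\omega/|j\omega+a|$ is increasing.

Here $V=1+j\omega$. Formula (3) gives

$$\Delta=\chi\,\frac{\sigma\psi}B,\qquad\mathcal L_1-\mathcal N=(\chi-1)\frac{\sigma\psi}B,\qquad\chi=-\frac{\pi a\omega\,\Omega}{4(j\omega+a)^2}.$$

With $\gamma=-1+a^2$, we have $\Omega\sim4\omega/(\pi a)$ as $a\to0$. So $\chi\to1$ uniformly on compact subsets of $(0,\infty)$. The inequality $\coth x\le1+1/x$ gives $|\chi|\le1+\pi/4<2$ at all frequencies.

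On the imaginary axis, $|\psi|\le c\min(1,\omega/\tau)$, and $\psi(\infty)=c\tau$. Therefore

$$\limsup_{a\to0}\ \sup_\omega|\mathcal L_1-\mathcal N|\le3\sigma c\tau.$$

By (2),

$$n|\mathcal L_n|\le|\Delta|\,(1+a/\omega)\le\sigma|\chi|\,(|\psi|+ca/\tau).$$

Since $\tau<1/2$, it follows that $\limsup_{a\to0}\sup_{n,\omega}n|\mathcal L_n|\le\sigma c$. Finally, $c\to1$ as $\tau\to0$. ∎
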